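# Nearly Instance-Optimal Private Hamming Distances via the Factorization Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trusted curator holds a $d$-bit vector for each of $n$ users and wants an analyst to be able to estimate the Hamming distance between any two of them, with differential privacy for every bit. The additive error of known methods grows as the square root of $n$, of $d$, or of the distance itself. We ask what error is achievable on the particular dataset $X$ at hand, and show that the answer is governed by its factorization norm $\gamma_2(X)$. For fixed $\epsilon\le1$ and inverse-polynomial $\delta$, we give a polynomial-time $(\epsilon,\delta)$-private algorithm that, with high probability, estimates all distances to within $(\gamma_2(X)+1)\cdot\mathrm{polylog}(nd)$. Conversely, every such private algorithm, even one designed for $X$, has error $\Omega((\gamma_2(X)-1)/(\log n\log d))$ on some dataset obtained by rewriting one user of $X$. Up to polylogarithmic terms, protecting all users at once therefore costs no more accuracy than protecting one user when the others are public. On structured data, such as intervals in an unknown ordering of the attributes, the error falls from polynomial to polylogarithmic.

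## 1 Introduction

Clustering, recommendation and similarity search often need nothing about a population except the distances between its members. Kenthapadi, Korolova, Mironov and Mishra [13] proposed supporting such applications with a single release that protects every attribute of every user. They analyzed three mechanisms. Ignoring logarithms and privacy parameters, perturbing the distances directly has error $\sqrt n$, randomized response has error $\sqrt d$, and a noisy random projection tuned to Hamming distance $h$ has error $\sqrt h$. They also pointed out that the right tuning depends on the data. To our knowledge, later work has not improved the order of the largest additive error.

We ask: how accurately can the distances of a *given* dataset be released, and can one algorithm reach that accuracy on every dataset?

There is a natural benchmark. If all users but one were public, the distances from the remaining user would be linear queries, with the other users as the workload. The optimal error for a public workload is its factorization norm $\gamma_2$, up to polylogarithmic factors, and is attained by correlated Gaussian noise [16, 19, 20]. In our problem, however, each user is both data and query. The appropriate noise covariance is a function of the private data, and drawing one noise vector from it for each of $n$ users can expose it.

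**Contributions:** We show that a trusted curator can nevertheless meet the benchmark. In this summary $\epsilon\le1$ is fixed, and $\delta$ and the failure probability are inverse-polynomial.

Our polynomial-time algorithm publishes one vector per user, from which every Hamming distance can be recovered to within $(\gamma_2(X)+1)\cdot\mathrm{polylog}(nd)$ (Theorems 1 and 2). It needs no prior knowledge of $X$. It applies equally to squared Euclidean distances between integer vectors with polynomially bounded entries. For bit vectors, a refinement makes the error of each pair depend only on the users near that pair (Theorem 3). This recovers all three bounds of [13] at once, up to polylogarithmic factors, and is exponentially smaller on some datasets. A known reconstruction argument shows that the dependence on $\gamma_2(X)$ is necessary for every $X$, once a single user is allowed to vary (Theorem 4).

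The main idea is to split the data privately as $X=A+R+C$. Here $A$ is public and has small factorization norm, $R$ has short rows, and $C$ has short columns. A product involving $A$ has a public workload. The product $RR^{\top}$ suits random projection, and $CC^{\top}$ suits direct perturbation. None of these methods handles $RC^{\top}$. For that term we split the data a second time, so that the new short rows are nearly orthogonal, on average, to the rows of $C$.

Our dependence on $1/\epsilon$ is polynomial and we do not claim that it is optimal. The analysis uses integrality of the data.

## 2 Preliminaries

We fix the model and a way of accounting for privacy, and then recall the norm in which our results are stated.

### 2.1 User representation

The data is an $n\times d$ integer matrix $X$ whose entries have magnitude at most a public bound $M\ge1$. Row $x_u$ belongs to user $u$. The setting of [13] is $X\in\{0,1\}^{n\times d}$, where $\|x_u-x_v\|^2$ is the Hamming distance. Unmarked norms are Euclidean.

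### 2.2 Utility measure

The *error* of a release is the largest absolute error in its estimates of $\|x_u-x_v\|^2$. We write $\|B\|_{\max}$ for the largest absolute entry of $B$. An estimate of $XX^{\top}$ within $\alpha$ in this norm gives error at most $4\alpha$.

### 2.3 Privacy definition

Two datasets are *neighbors* if they differ in one entry, by one.

**Definition 1** ([5, 6]). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$.*

Let $0<\epsilon\le1$ and $0<\delta,\beta<1/2$, where $\beta$ is the permitted failure probability. Put
$$L=\left\lceil\ln\frac{100\,ndM}{\epsilon\delta\beta}\right\rceil,\qquad \sigma=\frac{6L}{\epsilon},\qquad a=\frac{2L}{\epsilon}.$$

We use Rényi accounting [18]. A step has *cost* $\rho$ if, for all previously published values and all neighbors, its two output laws satisfy $\int(d\mu/d\mu')^a\,d\mu\le e^{a^2\rho}$. Three standard facts suffice.

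- Costs add under adaptive composition.
- Total cost at most $\epsilon^2/(4L)$ implies $(\epsilon,\delta)$-privacy. Indeed, by Markov's inequality the log-likelihood ratio exceeds $\epsilon$ with probability at most $e^{L-a\epsilon}=e^{-L}\le\delta$.
- Adding independent $N(0,w^2\sigma^2)$ noise to each coordinate of a statistic of $\ell_2$-sensitivity $w$ has cost $1/\sigma^2$, since the integral is at most $e^{a(a+1)/(2\sigma^2)}$.

### 2.4 The factorization norm

Let $\mathrm{row}(B)$ and $\mathrm{col}(B)$ be the largest norms of a row and of a column of $B$. Define
$$\gamma_2(B)=\min\{\mathrm{row}(U)\,\mathrm{col}(V):B=UV\}.$$
This is a norm, computable by semidefinite programming. It is invariant under transposition and does not increase on submatrices [16]. It satisfies
$$\|B\|_{\max}\le\gamma_2(B)\le\min\{\mathrm{row}(B),\mathrm{col}(B)\}.$$

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. The dual norm of a $p\times q$ matrix $E$ is
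$$\gamma_2^*(E)=\max_{\gamma_2(B)\le1}\langle E,B\rangle=\max_K\langle E,K_{12}\rangle,$$
where $K$ ranges over correlation matrices of order $p+q$ and $K_{12}$ is the upper right $p\times q$ block.

## 3 Construction and Usage of the Private Release

We present the algorithms from the top down, and then prove their guarantees.

### 3.1 Algorithms for splitting the data and recovering distances

The first step publishes an estimate $\Gamma\ge1$ of $\gamma_2(X)$. The remaining parameters are
$$\theta=\frac1{512\,\Gamma^2L^4},\qquad T=\left\lceil\frac{6L}\theta\right\rceil,\qquad \eta=\frac1{\sigma\sqrt{8T}},\qquad k=c_0^2T,\qquad g=\sigma\sqrt k,$$
where $c_0$ is a sufficiently large absolute integer constant. Thus $g=\Theta(\sigma\Gamma L^{5/2})$, and a vector is short if its norm is $O(g)$.

Each occurrence of $\Delta_s$ is a fresh matrix of independent $N(0,s^2)$ entries. A *sign matrix* is a fresh, published matrix with $k$ columns and independent uniform entries $\pm1/\sqrt k$. Its rows have norm exactly one. To *clip* a vector to $r$ is to project it onto the ball of radius $r$.

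A *residual* is a matrix obtained from $X$ by subtracting a public matrix and zeroing a public set of positions. Residuals stay secret. Given everything published so far, passing to a neighbor of $X$ changes a residual only in the corresponding entry, and by at most one. Both $X$ and $0$ are residuals.

#### 3.1.1 Three easy products

We use three known mechanisms.

1. **Factorization** [14, 20]. To estimate $AB^{\top}$ for a public $A$ and a residual $B$, write $A=UV$ with $\mathrm{col}(V)\le1$ and $\mathrm{row}(U)=\gamma_2(A)$. Publish $VB^{\top}+\Delta_\sigma$ and multiply it on the left by $U$.
2. **Projection** [13]. To estimate $RR^{\top}$ for a residual $R$, publish $Y=RP+\Delta_\sigma$ for a sign matrix $P$. Return $YY^{\top}-g^2\mathrm{Id}$.
3. **Noise addition** [13]. To estimate $C'C^{\top}$ for residuals $C',C$, clip the columns of both to $g$. Publish the product of the clipped matrices plus $\Delta_{2g\sigma}$.

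#### 3.1.2 The release algorithm

Given two splittings $X=A+R+C=A'+R'+C'$, we have
$$XC^{\top}=A'C^{\top}+R'C^{\top}+C'C^{\top},\tag{1}$$
$$XX^{\top}=AX^{\top}+(AR^{\top})^{\top}-AC^{\top}+RR^{\top}-CC^{\top}+XC^{\top}+(XC^{\top})^{\top}.\tag{2}$$
To verify (2), expand $(A+R+C)X^{\top}$, expand $RX^{\top}$, and substitute $RC^{\top}=(X-A-C)C^{\top}$. The only product not covered by §3.1.1 is $R'C^{\top}$. The gain is that $R'$ can be chosen after $C$.

---
**Algorithm 1** RELEASEDISTANCES

**Input:** Data $X$; parameters $\epsilon,\delta,\beta$.
**Output:** A vector $z_u$ for each user.

1. Publish $\Gamma:=\gamma_2(X)+N(0,\sigma^2)+4\sigma\sqrt L$, truncated to $[1,M\sqrt n]$.
2. $(A,R,C,\cdot):=\text{PEEL}(X,0)$.
3. $(A',R',C',D):=\text{PEEL}(X,C)$.
4. Estimate $AX^{\top},AR^{\top},AC^{\top},A'C^{\top}$ by factorization, $RR^{\top}$ by projection, and $CC^{\top},C'C^{\top}$ by noise addition.
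5. Substitute these estimates into (1) and (2), with $D$ for $R'C^{\top}$. Call the result $G$.
6. Find a positive semidefinite matrix $ZZ^{\top}$ nearest to $G$ in $\|\cdot\|_{\max}$. Publish the rows $z_u$ of $Z$.

---

The analyst estimates $\|x_u-x_v\|^2$ by $\|z_u-z_v\|^2$.

#### 3.1.3 Splitting the data

PEEL maintains a block $I\times J$ of unfinished entries. In each round it learns a public approximation of the block. It then removes those rows or columns, whichever are more numerous, on which the approximation is good. For rows, a single noisy sketch both tests the row and estimates its inner products with the rows of a given residual $Q$.

---
**Algorithm 2** PEEL

**Input:** Data $X$; a residual $Q$.
**Output:** A public $A$, residuals $R,C$ with $X=A+R+C$, and a public estimate $D$ of $RQ^{\top}$.

1. Set $I:=[n]$, $J:=[d]$, and $A,R,C,D:=0$.
2. Repeat at most $L$ times, while $I$ and $J$ are both nonempty:
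   - Let $\tilde X:=\text{LEARN}(X_{I,J})$ and $E:=X_{I,J}-\tilde X$, padded with zeros to size $n\times d$.
   - *Row round,* if $|I|\ge|J|$. Draw an $n\times k$ sign matrix $P$ and publish $V:=Q^{\top}P+\Delta_\sigma$. Clip the rows of $V$ to $2g$, obtaining $\bar V$, and publish $Y:=E\bar V+\Delta_{2g\sigma}$. For each $v\in I$ with $\|Y_v\|\le3g^2$, set $A:=\tilde X$ and $R:=E$ on $\{v\}\times J$, set $D_v:=Y_vP^{\top}$, and delete $v$ from $I$.
   - *Column round,* otherwise. Publish the norms of the columns of $E$, each with independent $N(0,\sigma^2)$ noise. For each $i\in J$ whose noisy norm is at most $3g/4$, set $A:=\tilde X$ and $C:=E$ on $I\times\{i\}$, and delete $i$ from $J$.
3. If $I\times J$ is nonempty, set $R:=X$ on it.

---

#### 3.1.4 Learning a block

LEARN fits a matrix $F$ to the block by Frank–Wolfe steps and rounds it softly to integers. Put $\kappa=2L$ and $\varphi(t)=\ln(1+e^t)$, and define
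$$\ell(z)=\sum_{j\ge0}\Big[\varphi\big(\kappa(z-j-\tfrac12)\big)+\varphi\big(\kappa(-z-j-\tfrac12)\big)\Big],\qquad\psi=\ell'/\kappa.$$
The function $\psi$ is a smooth version of rounding, and we apply it entrywise. The loss $\ell$ is almost flat where rounding is already correct, so the noise in a step hardly affects entries that have been learned.

Directions come from the regularized semidefinite program of Eliáš, Kapralov, Kulkarni and Lee [9]. For a matrix $E$, let $K(E)$ be the correlation matrix that maximizes
$$\eta\langle E,K_{12}\rangle+\ln\det K.$$
The maximizer is unique and positive definite.

---
**Algorithm 3** LEARN

**Input:** A $p\times q$ block $B$ of $X$.
**Output:** A public real matrix approximating $B$.

1. Set $F_0:=0$.
2. For $t=0,\dots,2T-1$:
   - Let $E_t:=B-\psi(F_t)$.
   - Publish one sample $(y,z)\sim N(0,K(E_t))$, with $y\in\mathbb R^p$ and $z\in\mathbb R^q$.
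   - Let $H_t$ be $yz^{\top}$ with its entries truncated to $[-2L,2L]$.
   - Set $F_{t+1}:=(1-\theta)F_t+2\theta\Gamma H_t$.
3. Return $\frac1T\sum_{t=T}^{2T-1}\psi(F_t)$.

---

### 3.2 Formal privacy and utility guarantees

#### 3.2.1 Privacy guarantees

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private, even if all of its published intermediate values are revealed.*

Only the samples in LEARN need a separate argument. The next lemma is in essence from [9]. We prove the form we use.

**Lemma 1.** *Let $E$ be $p\times q$, and put $m=p+q$ and $K=K(E)$.*

1. $\langle E,K_{12}\rangle\ge\gamma_2^*(E)-m/\eta$.
2. *If neighbors change $E$ in at most one entry, by at most one, then a sample from $N(0,K)$ has cost $4\eta^2$.*

*Proof.* First-order optimality gives, for every correlation matrix $K^*$,
$$\eta\langle E,K^*_{12}-K_{12}\rangle+\mathrm{tr}(K^{-1}K^*)-m\le0.\tag{3}$$
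The trace is nonnegative, which proves the first claim.

Let $E'$ be the neighboring matrix and $K'=K(E')$. Write $1+\lambda_j$ for the eigenvalues of $K^{-1/2}K'K^{-1/2}$, and put $\tau=\|\lambda\|$. The columns of $K^{1/2}$ are unit vectors, so $\|K'-K\|_{\max}\le\max_j|\lambda_j|\le\tau$. Add (3) for $K^*=K'$ to the same inequality with the roles reversed. This gives
$$\frac{\tau^2}{1+\tau}\le\sum_j\frac{\lambda_j^2}{1+\lambda_j}=\mathrm{tr}(K^{-1}K')+\mathrm{tr}(K'^{-1}K)-2m\le\eta\langle E'-E,K'_{12}-K_{12}\rangle\le\eta\tau.$$
Hence $\tau\le2\eta$, and so $a\tau\le1/2$. For $\mu=N(0,K')$ and $\mu'=N(0,K)$,
$$\int\Big(\frac{d\mu}{d\mu'}\Big)^a d\mu=\prod_j(1+\lambda_j)^{-a/2}(1-a\lambda_j)^{-1/2}\le e^{(a+a^2)\tau^2/2}\le e^{4a^2\eta^2},$$
using $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$. The other order of the neighbors is symmetric. □

*Proof of Theorem 1.* A call to LEARN costs $2T\cdot4\eta^2=1/\sigma^2$. Every other access to the data adds Gaussian noise to a statistic, with the following sensitivities.

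- The statistics $\gamma_2(X)$, $VB^{\top}$, $RP$, $Q^{\top}P$ and the vector of column norms of $E$ have sensitivity at most $1$.
- The statistic $E\bar V$ has sensitivity at most $\mathrm{row}(\bar V)\le2g$.
- The clipped product in noise addition is a sum of outer products of columns. A neighbor affects one summand. Each of its two factors has norm at most $g$ and moves by at most $1$, so the sensitivity is at most $2g$.

These bounds hold for all previously published values. Each step therefore costs $1/\sigma^2$. There are at most $3L$ steps in each call to PEEL and eight others. The total cost is at most $8L/\sigma^2\le\epsilon^2/(4L)$. □

#### 3.2.2 Utility guarantees

**Theorem 2.** *For every integer matrix $X$ with $\|X\|_{\max}\le M$, with probability at least $1-\beta$, Algorithm 1 satisfies*
$$\|ZZ^{\top}-XX^{\top}\|_{\max}=O\!\left(\Big(\gamma_2(X)+\frac{L^{3/2}}\epsilon\Big)\frac{L^5}{\epsilon^2}\right).$$
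*The same bound holds for the error in all squared distances. The running time is polynomial in $n,d,M,L$ and $1/\epsilon$.*

We first show that LEARN leaves a residual whose size scales with $p+q$, although the block has $pq$ entries.

**Lemma 2.** *Let $B$ be a $p\times q$ block of $X$ with $\gamma_2(B)\le\Gamma$. Put $m=p+q$ and $E=B-\mathrm{LEARN}(B)$. Then*
$$\mathbb E\,\gamma_2^*(E)\le\frac{mg}{100},\qquad\mathbb E\,\|E\|_F^2\le\frac{mg^2}{100}.$$

*Proof.* Let $\Phi(F)=\sum_{u,i}\ell(F_{ui}-B_{ui})$ and $\Phi_t=\Phi(F_t)$. We use Lemma 4 in the Appendix. Since $B$ is integral, part (b) gives $\nabla\Phi(F_t)=-\kappa E_t$. Part (a) gives $\Phi(B)\le1$ and $\Phi_0\le1+2L^2ndM^2\le e^{3L}$. Part (c) gives $\|E_t\|_F^2\le2\Phi_t$.

*One step.* By induction $\|F_t\|_{\max}\le4\Gamma L$. Each entry thus moves by some $h$ with $|h|\le8\theta\Gamma L$, so $\kappa^2h^2\le\theta/2$. By part (d),
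$$\Phi_{t+1}\le(1+\theta/2)\,\Phi_t-\theta\kappa\langle E_t,2\Gamma H_t-F_t\rangle.\tag{4}$$

Write $\mathbb E_t$ for expectation given $F_t$. The variables $y_u,z_i$ are standard normal and $|y_uz_i|\le(y_u^2+z_i^2)/2$. Truncation therefore changes the mean of each entry by at most
$$\mathbb E(y_u^2-2L)_+\le\int_{2L}^\infty e^{-s/2}ds=2e^{-L}.$$
Every entry of $E_t$ has magnitude at most $\gamma_2^*(E_t)$, and $2nde^{-L}\le1/4$. Lemma 1 now gives
$$\mathbb E_t\langle E_t,H_t\rangle\ge\tfrac34\gamma_2^*(E_t)-m/\eta.$$

Duality gives $\langle E_t,B\rangle\le\Gamma\gamma_2^*(E_t)$. Convexity gives $\kappa\langle E_t,B-F_t\rangle\ge\Phi_t-\Phi(B)\ge\Phi_t-1$. Split $2\Gamma H_t-F_t=(2\Gamma H_t-B)+(B-F_t)$ and put $b=5L\Gamma m/\eta$. The last three inequalities yield
$$\kappa\,\mathbb E_t\langle E_t,2\Gamma H_t-F_t\rangle\ge L\Gamma\gamma_2^*(E_t)+\Phi_t-b.$$
Substituting in (4),
$$\mathbb E_t\Phi_{t+1}\le(1-\theta/2)\,\Phi_t-\theta L\Gamma\gamma_2^*(E_t)+\theta b.\tag{5}$$

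*All steps.* Dropping the middle term of (5), for $t\ge T$ we obtain
$$\mathbb E\Phi_t\le e^{3L-\theta t/2}+2b\le3b.$$
Summing (5) over $T\le t<2T$, and using $T\theta\ge3$, gives
$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\,\gamma_2^*(E_t)\le\frac{3b+T\theta b}{T\theta L\Gamma}\le\frac{10m}\eta=\frac{10\sqrt8}{c_0}\,mg\le\frac{mg}{100}.$$
For the same values of $t$, since $3L\Gamma\le g$,
$$\mathbb E\|E_t\|_F^2\le6b=3L\Gamma\cdot\frac{10m}\eta\le\frac{mg^2}{100}.$$
The matrix $E$ is the average of these $E_t$, so both claims follow by convexity. □

The Frobenius bound will make most rows or columns short. The dual-norm bound will control the mixed product.

**Lemma 3.** *Suppose $\gamma_2(X)\le\Gamma$ and $\mathrm{col}(Q)\le g$. With probability at least $1-2e^{-L}$, the output of $\mathrm{PEEL}(X,Q)$ satisfies*
$$\mathrm{row}(R)\le4g,\qquad\mathrm{col}(C)\le g,\qquad\gamma_2(A)\le6g,\qquad\|D-RQ^{\top}\|_{\max}=O(g\sigma\sqrt L).$$

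*Proof.* We use Lemma 5 in the Appendix, taking $c_0$ large enough that $c_1\sqrt{L/k}\le1/2$.

**Claim 1: the tests are reliable.** Condition on $E$ and on everything before the test. Write $e_v\in\mathbb R^d$ for row $v$ of $E$.

In a row round, let $Y^\circ$ be $Y$ computed with $V$ in place of $\bar V$ and with the same noise. The $k$ columns of the triple $(P,V,Y^\circ)$ are independent and identically distributed. The variable $\sqrt kV_{ij}$ has variance at most $\mathrm{col}(Q)^2+k\sigma^2\le2g^2$. The variable $\sqrt kY^\circ_{vj}$ has variance
$$s_v^2=\|Qe_v\|^2+g^2\|e_v\|^2+4g^4,$$
and its covariance with $\sqrt kP_{wj}$ is $(Qe_v)_w$.

Apply Lemma 5 at most $d+n+n^2\le e^{2L}$ times. Except with probability $e^{-3L}$, every row of $V$ has squared norm at most $3g^2$, so that $Y=Y^\circ$, and for all $v,w$,
$$\tfrac12s_v^2\le\|Y_v\|^2\le\tfrac32s_v^2,\qquad\big|(Y_vP^{\top})_w-(Qe_v)_w\big|\le c_1s_v\sqrt{L/k}.$$

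Call row $v$ *good* if $\|e_v\|\le g$ and $\|Qe_v\|\le g^2$. A good row has $s_v^2\le6g^4$, so it is removed. Conversely, a removed row has $s_v^2\le18g^4$. It therefore has $\|e_v\|\le4g$, and the error of $D_v$ is $O(g^2\sqrt{L/k})=O(g\sigma\sqrt L)$.

In a column round, call a column of $E$ *good* if its norm is at most $g/2$. Except with probability $e^{-3L}$, all noise values have magnitude at most $4\sigma\sqrt L\le g/4$. Then every good column is removed, and every removed column has norm at most $g$.

**Claim 2: the block shrinks.** Choose unit vectors $w_v$ with $\langle w_v,Qe_v\rangle=\|Qe_v\|$, and let them be the rows of $W$. Since $\gamma_2(WQ)\le\mathrm{row}(W)\,\mathrm{col}(Q)\le g$,
$$\sum_v\|Qe_v\|=\langle E,WQ\rangle\le g\,\gamma_2^*(E).$$
The number of rows that are not good is therefore at most $\|E\|_F^2/g^2+\gamma_2^*(E)/g$.

Lemma 2 applies because $\gamma_2(X_{I,J})\le\Gamma$. In a row round $m\le2|I|$, so the expected number of such rows is at most $0.04|I|$. In a column round $m\le2|J|$, and the number of columns that are not good is at most $4\|E\|_F^2/g^2$, which has expectation at most $0.08|J|$.

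Allowing for a failed test, each round multiplies $|I||J|$ by at most $0.09<e^{-2}$ in conditional expectation. The block is thus nonempty after $L$ rounds with probability at most $nde^{-2L}\le e^{-L}$.

**Conclusion.** Except with probability $e^{-L}+Le^{-3L}\le2e^{-L}$, the block becomes empty and all tests behave as in Claim 1. Each row of $R$ and each column of $C$ is written in at most one round. This gives the bounds on $R$, $C$ and $D$. Finally,
$$\gamma_2(A)\le\gamma_2(X)+\mathrm{row}(R)+\mathrm{col}(C)\le6g.\qquad\square$$

*Proof of Theorem 2.* Except with probability $e^{-5L}$, we have $\gamma_2(X)\le\Gamma\le\gamma_2(X)+8\sigma\sqrt L$. Truncation preserves this because $\gamma_2(X)\le M\sqrt n$. Apply Lemma 3 to the first call to PEEL. Its conclusion $\mathrm{col}(C)\le g$ lets us apply it to the second call.

Condition on both conclusions and consider step 4.

- In factorization, the error of each entry is Gaussian with standard deviation at most $6g\sigma$.
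- In noise addition, clipping has no effect, and the error is Gaussian with standard deviation $2g\sigma$.
- In projection, the variables $\sqrt kY_{uj}$, for fixed $j$, have covariance matrix $RR^{\top}+g^2\mathrm{Id}$, whose diagonal is at most $17g^2$. Lemma 5 gives error $O(g^2\sqrt{L/k})$.

Each of these $7n^2$ entries thus has error $O(g\sigma\sqrt L)$, except with probability $e^{-5L}$. The total failure probability is at most $6e^{-L}\le\beta$. By (1) and (2),
$$\|G-XX^{\top}\|_{\max}=O(g\sigma\sqrt L)=O(\Gamma L^5/\epsilon^2).$$
Since $XX^{\top}$ is positive semidefinite, step 6 at most doubles this error.

For the running time, $T$ and $k$ are polynomial because $\Gamma\le M\sqrt n$. We have described the algorithm in exact arithmetic. Its convex programs can be solved to exponentially small error in polynomial time. Taking $K^*=\mathrm{Id}$ in (3) bounds $\mathrm{tr}K^{-1}$ by a polynomial. Such errors therefore change the published Gaussian laws by exponentially small total variation, which can be absorbed in $\delta$ and $\beta$. □

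#### 3.2.3 Utility guarantees for nearby users

For similarity search, the error for two close users should not depend on distant parts of the population.

**Theorem 3.** *There are a constant $c$ and a polynomial-time $(\epsilon,\delta)$-differentially private algorithm with the following property. For $X\in\{0,1\}^{n\times d}$, let $X^{uv}$ consist of the rows $x_w$ with*
$$\|x_w-x_u\|\le cL\big(\|x_u-x_v\|+L^{3/2}/\epsilon\big).$$
*With probability at least $1-\beta$, every pair $u,v$ is estimated to within $(\gamma_2(X^{uv})+1)\cdot\mathrm{poly}(L/\epsilon)$. In particular, a pair at Hamming distance $h$ is estimated to within*
$$\big(\min\{\gamma_2(X),\sqrt h\}+1\big)\cdot\mathrm{poly}(L/\epsilon).$$

*Proof.* Publish $Y=XP+\Delta_\sigma$, where $P$ is a sign matrix with $k_0=\lceil4c_1^2L\rceil$ in place of $k$. This is $(\epsilon/2,\delta/2)$-private by [13, Theorem 1]. By Lemma 5, except with probability $\beta/2$, for all $u\ne v$,
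$$\frac12\le\frac{\|Y_u-Y_v\|^2}{\|x_u-x_v\|^2+2k_0\sigma^2}\le\frac32.\tag{6}$$

We use sparse covers [2]. Given an $n$-point metric and $r>0$, one can efficiently find clusters of diameter $O(r\log n)$ such that every ball of radius $r$ lies in a cluster and every point lies in $O(\log n)$ clusters. Build such covers of the published points $Y_u$ for $r=1,2,4,\dots$, stopping once $r^2\ge2(d+2k_0\sigma^2)$. Each user lies in at most $\nu=O(L^2)$ clusters.

Run Algorithm 1 independently on each cluster, with parameters $\epsilon/(2\nu)$, $\delta/(2\nu)$ and $\beta/(2n\nu)$. A changed entry affects at most $\nu$ runs, so the whole release is $(\epsilon,\delta)$-private. All runs succeed except with probability $\beta/2$.

To answer $u,v$, take the smallest scale $r\ge\|Y_u-Y_v\|$ and a cluster at that scale containing both users. By (6), the cluster's data is a submatrix of $X^{uv}$, so Theorem 2 gives the first bound. For the second, $\gamma_2(X^{uv})\le\gamma_2(X)$. Also, subtracting $x_u$ from every row changes $\gamma_2$ by at most one and leaves rows of norm at most $cL(\sqrt h+L^{3/2}/\epsilon)$. □

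## 4 Alternative Approaches

We compare our algorithm first with the earlier mechanisms, and then with all private algorithms.

### 4.1 Projection, noise addition and randomized response

For bit vectors, $\gamma_2(X)\le\min\{\sqrt n,\sqrt d\}$. For fixed $\epsilon$, Theorem 3 therefore matches each of the three bounds of [13] up to polylogarithmic factors, on every dataset and pair.

The improvement can be exponential. Let $n=d$, and let each user's attributes form an interval in an ordering unknown to the algorithm. Then $\gamma_2(X)=O(\log n)$ [16], so our error is polylogarithmic. On a pair at distance $\Omega(n)$, all three estimators of [13] have variance $\Omega(n)$, whatever the projected dimension.

### 4.2 Arbitrary private algorithms

The following is the reconstruction argument of Muthukrishnan and Nikolov [19], applied to the workload formed by the other users.

**Theorem 4.** *Let $n,d\ge2$, $\epsilon\le1$ and $\delta\le1/10$. For every $X$ there is a user $u$ for which the following holds. Let $\mathcal N$ be the set of datasets obtained from $X$ by replacing row $u$ with a bit vector. If an $(\epsilon,\delta)$-differentially private algorithm has error at most $\alpha$ with probability at least $9/10$ on each member of $\mathcal N$, then*
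$$\alpha=\Omega\!\left(\frac{\gamma_2(X)-1}{\log n\,\log d}\right).$$

The algorithm may be designed for $X$ and need protect only user $u$. Every member of $\mathcal N$ has factorization norm at most $\gamma_2(X)+1$. For fixed $\epsilon$, Algorithm 1 is therefore optimal on all of these neighborhoods simultaneously, up to a factor and an additive term polynomial in $L$.

*Proof.* Let $X_{-u}$ be $X$ without row $u$. Since $\gamma_2(X)\le\gamma_2(X_{-1})+\gamma_2(X_{-2})$, some $u\in\{1,2\}$ has $\gamma_2(X_{-u})\ge\gamma_2(X)/2$. Put $W=\mathbf 1-2X_{-u}$, where $\mathbf 1$ is the all-ones matrix. Then $\gamma_2(W)\ge\gamma_2(X)-1$. If row $u$ is the bit vector $y$, then
$$\|y-x_v\|^2=\|x_v\|^2+(Wy)_v.$$
An accurate release thus gives $Wy$ to within $\alpha$.

We claim that every nonempty $J\subseteq[d]$ supports a vector $\chi\in\{-1,0,1\}^d$ with at least $|J|/10$ nonzero entries and $\|W\chi\|_\infty\le2\alpha$. Suppose some $J$ does not. Draw $y$ uniformly among the bit vectors supported on $J$. Let $\hat y$ be any such vector consistent with the release to within $\alpha$, or zero if there is none. When the release is accurate, $y-\hat y$ has fewer than $|J|/10$ nonzero entries. So the expected fraction of wrong bits in $J$ is at most $1/5$. But privacy forces each bit to be guessed wrongly with probability at least $(1-\delta)/(1+e^\epsilon)>0.24$. This proves the claim.

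Apply the claim repeatedly to the coordinates not yet assigned a sign. Every set of columns of $W$ then has a signed sum of $\ell_\infty$ norm $O(\alpha\log d)$. In other words, $\mathrm{herdisc}(W)=O(\alpha\log d)$. Matoušek, Nikolov and Talwar [16] proved that $\gamma_2(W)=O(\log n)\cdot\mathrm{herdisc}(W)$ for any matrix with at most $n$ rows, which completes the proof. □

## 5 Discussion

We list some consequences and then the limits of the guarantees. Here $\epsilon$ is fixed and $\tilde O$ hides powers of $L$.

### 5.1 Applications

**Segmentation:** Suppose each user differs from one of $r$ unknown bit vectors in at most $s$ positions. Then $\gamma_2(X)\le\sqrt r+\sqrt s$. All distances, including large ones between segments, have error $\tilde O(\sqrt r+\sqrt s)$.

**Hidden geometry:** Suppose attributes are points in $\mathbb R^t$, for fixed $t$, and each user holds those in some axis-parallel box. Then $\gamma_2(X)=O(\log^t d)$ [16], and the error is $\tilde O(1)$. The algorithm is given neither the points nor the boxes.

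**Common neighbors:** If $X$ is an adjacency matrix, then $XX^{\top}$ counts common neighbors. An edge occupies two entries, so running with $(\epsilon/2,\delta/3)$ gives edge privacy. Orienting a graph of degeneracy $s$ with out-degrees at most $s$ shows that $\gamma_2(X)\le2\sqrt s$. For planar graphs the error is therefore $\tilde O(1)$, regardless of the maximum degree.

**Other products:** Applying Theorem 2 to $X^{\top}$ releases all attribute co-occurrence counts. Stacking two private integer matrices releases $XY^{\top}$ with error $\tilde O(\gamma_2(X)+\gamma_2(Y)+1)$.

### 5.2 Limitations

#### 5.2.1 Utility limitations

The constants and logarithmic factors are large, and the algorithm solves many semidefinite programs. For small $\epsilon$, the mechanisms of [13] can be more accurate.

Unlike a projection, our release cannot be computed by each user separately. This is unavoidable. A dataset of two bit vectors has $\gamma_2\le\sqrt2$, yet two parties without a curator must incur error $\tilde\Omega(\sqrt d)$ for constant $\epsilon$ and $\delta=o(1/d)$ [17].

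#### 5.2.2 Privacy limitations

As in [13], the protected unit is an attribute, and what other entries imply about it is not hidden. This matters when $\gamma_2(X)$ is small. By Lemma 3, rounding $A$ then recovers all but $O(g^2(n+d))$ entries of $X$. The guarantee hides whether a given entry departs from the pattern in the rest of the data, but the pattern itself may be learned.

## 6 Related Work

The model and two of our subroutines come from Kenthapadi et al. [13]. Stausholm [22] made their sketches faster and obtained pure privacy. Blocki et al. [3] showed that a secret projection can itself provide privacy, and Upadhyay [24] used this for streaming matrix products. Cohen-Addad et al. [4] and Razeghi and Rahimi [21] release similarity matrices with Frobenius-norm guarantees under other neighboring relations. Ghazi et al. [10] give worst-case bounds for marginals under per-attribute privacy. Our goal differs from these in seeking the optimal largest error for each dataset.

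For a public workload, correlated noise was introduced as the matrix mechanism [14], and its relation to discrepancy and $\gamma_2$ was developed in [7, 16, 19, 20]. Theorem 4 is a direct application of that work. Our contribution is the matching upper bound when $n$ private vectors query one another. Comparing with the best algorithm on a neighborhood of the input follows the local minimax view of instance optimality [1].

The log-determinant program with Gaussian sampling is due to Eliáš et al. [9], and also underlies recent work on private cuts [8, 15]. Private Frank–Wolfe steps appear in [23]. A non-private antecedent of Lemma 2 is the online mistake bound for binary matrices of Herbster, Pasteris and Pontil [12], which also scales with the sum of the dimensions. The two-step sketch in a row round is akin to an iteration of the noisy power method [11].

## 7 Conclusion and Future Work

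For fixed $\epsilon$, the factorization norm of a dataset of bit vectors determines, up to polylogarithmic terms, how accurately its distances can be released when one user may vary. A single polynomial-time algorithm attains this accuracy on every dataset. It does so by separating the data into parts, each suited to a different known mechanism.

We leave open whether the same holds for real-valued data, whether the dependence on $\epsilon$ can be brought down to $\gamma_2(X)/\epsilon$ in the leading term, and what happens under pure privacy.

## A Appendix

**Lemma 4.** *The functions $\ell$ and $\psi$ of §3.1.4 satisfy:*

*(a) $\ell$ is nonnegative, even and convex, with $\ell(0)\le3e^{-L}$ and $\ell''\le\kappa^2$;*

*(b) $\psi(z+1)=\psi(z)+1$;*

*(c) $\psi(z)^2\le2\ell(z)$;*

*(d) $\ell(z+h)\le\ell(z)+\ell'(z)h+\kappa^2h^2\ell(z)$ whenever $\kappa|h|\le1/2$.*

*Proof.* (a) The first three properties are immediate. Since $\varphi(t)\le e^t$, we have $\ell(0)\le2e^{-L}/(1-e^{-2L})\le3e^{-L}$. The function $\varphi''$ is even and at most $\min\{1/4,e^{-|t|}\}$. Separating the term whose argument is nearest to zero,
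$$\ell''(z)=\kappa^2\sum_{j\in\mathbb Z}\varphi''\big(\kappa(z-j-\tfrac12)\big)\le\kappa^2\big(\tfrac14+3e^{-L}\big)\le\kappa^2.$$

(b) The difference $\psi(z+1)-\psi(z)$ telescopes to $\varphi'(t)+\varphi'(-t)=1$, where $t=\kappa(z+\frac12)$.

(c) By (a), $0\le\ell\big(z-\ell'(z)/\kappa^2\big)\le\ell(z)-\ell'(z)^2/(2\kappa^2)$.

(d) From $0\le\varphi''\le\varphi'\le\varphi$ we get $|\ell'|\le\kappa\ell$ and $\ell''\le\kappa^2\ell$. Between $z$ and $z+h$, therefore, $\ell''\le\kappa^2e^{1/2}\ell(z)\le2\kappa^2\ell(z)$. Apply Taylor's theorem. □

**Lemma 5.** *There is an absolute constant $c_1\ge1$ such that the following holds. Let $\xi,\zeta$ be linear combinations of a common family of independent uniform signs and centered Gaussians, with standard deviations $s,s'$. For $k\ge L$ independent copies $(\xi_j,\zeta_j)$, except with probability $e^{-5L}$,*
$$\Big|\frac1k\sum_{j=1}^k\xi_j\zeta_j-\mathbb E\,\xi\zeta\Big|\le c_1ss'\sqrt{L/k}.$$

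*Proof.* The variables have subgaussian norms $O(s)$ and $O(s')$, so their centered product has subexponential norm $O(ss')$. The claim is Bernstein's inequality [25, §§2.7–2.8]. □
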